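# Pseudo-independence and the Reach of Single Link Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang's main theorem on *pseudo-independent* (PI) models asserts that a single link search, called LIM, can find an I-map exactly when the domain model is not PI. We show that this theorem cannot be proved at full strength, because one direction is false. There is a strictly positive non-PI model over four variables on which every run of LIM fails.

We give a short proof of a corrected theorem. In every domain, the components of the learned graph are mutually independent iff the model is not PI. Under intersection and weak transitivity, some run of LIM returns an I-map iff the model is not PI. The proof rests on one factorization identity and one insertion into a list. Examples show that neither condition can be dropped, and that "some run" cannot be replaced by "every run".

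Topics: Belief networks, single link search, probabilistic dependence models.

## 1 Introduction

Many algorithms learn a belief network by changing one link at a time. Xiang, Wong and Cercone [7] showed that such algorithms can miss a dependence that is invisible in pairs of variables. Xiang [5] formalized these situations as PI models and abstracted the algorithms into a procedure LIM. Theorem 12 of [5] states that being non-PI is necessary and sufficient for LIM to be able to learn an I-map.

In this paper, we prove the necessity in full and refute the sufficiency. We then prove the sufficiency under two standard conditions on independence, with a slightly wider definition of PI models. The algorithm is unchanged. The argument needs neither minimal I-maps nor Dirac's lemma on chordal graphs, both of which are used in [5].

Several later works are close to ours. Xiang returned to LIM from an axiomatic viewpoint in [6]. We have not had access to that text, and cannot exclude an overlap with it. Chickering and Meek [2] proved optimality of a greedy search under the composition property. Auvray and Wehenkel [1] did so for a search over chordal graphs, assuming that an undirected graph represents the model exactly. Both conclusions are stronger than ours, but both hypotheses already exclude PI models. Auvray and Wehenkel also exhibited one graph at which their search stalls without an I-map, whereas refuting Theorem 12 requires all runs to fail. The idea of propagating dependence by intersection and weak transitivity appears in Peña et al. [4], as does the use of paths of marginally dependent variables.

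## 2 Dependence and graphs

A *probabilistic domain model* (PDM) $M$ is a distribution $P$ over a finite set $N$ of variables, each with finitely many values. For disjoint sets $A,B,C$, we write $A\perp B\mid C$ if $P(A|B,C)=P(A|C)$ whenever $P(B,C)>0$. We omit $C$ when it is empty. Disjoint sets are *mutually independent* if their joint distribution is the product of their distributions.

A set $W$ is *collectively dependent* unless
$$P(A|W\setminus A)=P(A|C)$$
for some nonempty $A\subsetneq W$ and some $C\subsetneq W\setminus A$. When such $A$ and $C$ exist, we have
$$P(W)=P(W\setminus A)\;P(A\cup C)\;P(C)^{-1}, \tag{1}$$
with the convention $0^{-1}=0$. All three sets on the right are proper subsets of $W$.

An undirected graph on $N$ is an *I-map* of $M$ if $A\perp B\mid C$ whenever $C$ meets every path from $A$ to $B$. We identify a component of a graph with its set of nodes.

The *dependence graph* $D$ of $M$ links $X$ and $Y$ iff $X\not\perp Y$. We denote by $D^*$ the graph obtained by making each component of $D$ complete.

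## 3 Which models are PI?

**Definition 1 (PI model)** *A PDM is a PI model if $N$ can be partitioned into blocks so that:*

**(P1)** *Any two variables from different blocks are marginally independent.*

**(P2)** *Some collectively dependent set meets at least two blocks.*

Condition P1 says that each block is a union of components of $D$. Hence $M$ is PI iff some collectively dependent set meets two components of $D$.

Definition 1 includes the full, partial and embedded PI models of [5]. Our necessity proof and our counterexamples therefore apply to the original definitions as well.

The original definitions further require that $N$, and the part of the collectively dependent set in each block, be *generally dependent*, i.e., not divisible into two independent parts. We omit this requirement. It excludes, for instance, three parity bits together with an unrelated fourth bit, although LIM fails on that model. By Theorem 3 below, LIM fails on every model that the omission adds. No true instance of the original claim is lost.

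**Proposition 2** *For any PDM $M$, the following are equivalent:*

*(a) $M$ is not PI.*

*(b) The components of $D$ are mutually independent.*

*(c) $D^*$ is an I-map of $M$.*

Proof:

Assume (a). Call a function *split* if it is a product of nonnegative factors, each involving only one component of $D$. We show by induction on $|W|$ that $P(W)$ is split. This is clear if $W$ lies within one component. Otherwise $W$ is not collectively dependent, so (1) applies, and its three factors are split by induction. Thus $P(N)$ is split, which is (b).

Assume (b), and let $W$ meet two components. Its intersection $A$ with one of them satisfies $P(A|W\setminus A)=P(A)$. Hence $W$ is not collectively dependent, and (a) holds.

Assume (b) again, and let $C$ separate $A$ from $B$ in $D^*$. No component meets both $A$ and $B$, since components are complete. If $L$ is the union of the components meeting $A$, then
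$$P(A,B,C)=P(A,\,C\cap L)\;P(B,\,C\setminus L).$$
Hence $A\perp B\mid C$, and (c) holds.

Finally, (c) makes each component independent of the union of the others, which gives (b). $\square$

## 4 What does single link search learn?

### 4.1 The algorithm

LIM begins with no links. It may select a missing link $(X,Y)$ in two situations:

1. $X$ and $Y$ lie in different components of the current graph. Then $C=\emptyset$.
2. $X$ and $Y$ lie in the same component, and their minimal cutset $C$ is complete.

The link is added iff $X\not\perp Y\mid C$. Tests are exact, and LIM halts when no link can be added.

The order of selection is unspecified, and each order gives a *run*. We say that LIM *can learn* an I-map if some run returns one. As in [5], the I-map need not be minimal and may be complete. When a pair has several minimal cutsets, one may either allow any complete one or forbid the selection. All results below hold under both conventions.

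### 4.2 Arbitrary models

The first theorem needs no assumption on the model. Its last assertion is the necessity half of Theorem 12, and the observation behind it is Xiang's.

**Theorem 3** *Let $G$ be returned by any run of LIM on any PDM $M$. Then $G$ and $D$ have the same components. These are mutually independent iff $M$ is not PI. In particular, if $M$ is PI, then $G$ is not an I-map.*

Proof:

The first link added between two components of $D$ would join two components of the current graph. It would be tested with $C=\emptyset$ and rejected. So no such link is ever added. Conversely, LIM cannot halt while two variables adjacent in $D$ lie in different components of its graph. Hence the components agree.

The rest follows from Proposition 2, since the components of an I-map are mutually independent. $\square$

### 4.3 The corrected equivalence

To complete a component, we use two conditions. Each is required for all distinct variables $X,Y,Z$ and all sets $C$ containing none of them.

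**(A1) Intersection.** If $X\perp Y\mid C\cup\{Z\}$ and $X\perp Z\mid C\cup\{Y\}$, then $X\perp Y\mid C$.

**(A2) Weak transitivity.** If $X\perp Z\mid C$ and $X\perp Z\mid C\cup\{Y\}$, then $X\perp Y\mid C$ or $Z\perp Y\mid C$.

These are the single-variable forms of axioms in Pearl [3]. Every strictly positive PDM satisfies A1. Both conditions hold when the independences are exactly those of an undirected graph or of a directed acyclic graph [3], and both survive the hiding of variables.

The conditions do not exclude PI models. In a full PI model, such as a parity problem, the variables in every proper subset of $N$ are mutually independent. The conclusions of A1 and A2 then always hold.

**Lemma 4** *Let $M$ satisfy A1 and A2. Let $X\notin K$, and let $K\cup\{X\}$ induce a connected subgraph of $D$. Then $K$ can be listed as $Y_1,\ldots,Y_m$ so that*
$$X\not\perp Y_i\mid C_{i-1}\qquad(i=1,\ldots,m), \tag{2}$$
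*where $C_i=\{Y_1,\ldots,Y_i\}$ and $C_0=\emptyset$.*

Proof:

Take a longest list $Y_1,\ldots,Y_m$ of distinct members of $K$ satisfying (2), allowing $m=0$. Suppose $C_m\ne K$. By connectedness, some $Z\in K\setminus C_m$ is adjacent in $D$ to a member of $C_m\cup\{X\}$.

We claim that $X\not\perp Z\mid C_j$ for some $j$ with $0\le j\le m$. Otherwise, A2 and (2) give $Z\perp Y_i\mid C_{i-1}$ for every $i$. Then, whenever $P(X,C_m)>0$,
$$P(Z|X,C_m)=P(Z|C_m)=\cdots=P(Z|C_0)=P(Z),$$
contrary to the choice of $Z$.

Take the largest such $j$, and insert $Z$ after the first $j$ entries. Those entries, and $Z$ itself, depend on $X$ given their predecessors. For $i>j$, the choice of $j$ gives
$$X\perp Z\mid C_{i-1}\cup\{Y_i\}.$$
If also $X\perp Y_i\mid C_{i-1}\cup\{Z\}$, then A1 would contradict (2). So each later entry still depends on $X$ given its predecessors. We have obtained a longer list, a contradiction. $\square$

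**Theorem 5** *Let $M$ satisfy A1 and A2. Some run of LIM returns an I-map of $M$ iff $M$ is not PI.*

Proof:

Theorem 3 gives the necessity. For the sufficiency, by Proposition 2 it is enough to find a run that returns $D^*$.

Treat the components of $D$ one at a time. Order the variables of a component so that every initial segment is connected in $D$. Suppose the run has completed a nonempty initial segment $K$, and the remaining variables of the component are still isolated. Let $X$ be the next variable. List $K$ by Lemma 4, and select $(X,Y_1),\ldots,(X,Y_m)$ in turn.

When $(X,Y_i)$ is selected, the neighbors of $X$ form the complete set $C_{i-1}$, and each of them is adjacent to $Y_i$. Thus $C_{i-1}$ is the unique minimal cutset. For $i=1$ it is empty, and the two variables lie in different components. The selection is therefore legal, and the link is added by (2).

This completes $K\cup\{X\}$. Continuing, the run reaches $D^*$, where it halts by Theorem 3. $\square$

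## 5 Non-PI models that escape single link search

Each model in this section has a connected dependence graph, and so is not PI.

### 5.1 A counterexample to the original theorem

**Proposition 6** *There is a strictly positive non-PI model over four variables on which no run of LIM returns an I-map.*

Proof:

Let $U=(U_1,U_2,U_3)$ be three bits, with the probability of each tuple given in Table 1.

| Number of 1's in the tuple | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Probability of the tuple | 7/27 | 5/27 | 1/27 | 2/27 |

Table 1: The distribution of $U$.

We have $P(U_i=1)=1/3$ and $P(U_i=U_j=1)=1/9$ for $i\ne j$, but $P(U=(1,1,1))\ne 1/27$. The bits are thus biased and pairwise independent, but not mutually independent.

Let $X_1,X_2,X_3$ be independent fair bits, independent of $U$. With $\oplus$ denoting addition modulo 2, define one variable with eight values,
$$Z=(X_1\oplus U_1,\;X_2\oplus U_2,\;X_3\oplus U_3).$$
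The PDM over $\{X_1,X_2,X_3,Z\}$ is $P(x,z)=P(U=x\oplus z)/8>0$. Given $Z=z$, the triple $(X_1,X_2,X_3)$ is distributed as $z\oplus U$. Therefore, for $i\neq j$,
$$X_i\not\perp Z,\qquad X_i\perp X_j,\qquad X_i\perp X_j\mid Z,\qquad X_1\not\perp\{X_2,X_3\}\mid Z.$$

By the first two relations, $D$ is the star with center $Z$. While the current graph is a subgraph of this star, a link $(X_i,X_j)$ can only be tested with $C=\emptyset$ or $C=\{Z\}$, and is rejected. A missing link $(X_i,Z)$ is tested with $C=\emptyset$, and is added. Hence every run returns the star. By the last relation, the star is not an I-map. $\square$

This refutes Theorem 12 of [5], whether that theorem is read as referring to some run or to every run. It would not help to call a model PI whenever one of its marginals is PI. Here every subset containing $Z$ is connected in $D$, and every other subset consists of mutually independent variables.

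Since the model is strictly positive, it satisfies A1. Hence A2 cannot be dropped from Theorem 5.

### 5.2 The need for intersection

**Proposition 7** *There is a non-PI model satisfying A2 on which no run of LIM returns an I-map.*

Proof:

Let $(U_1,\ldots,U_4)$ be uniform over the binary tuples of even parity, and let $B$ be an independent fair bit. Put $X_i=(B,U_i)$ for $i=1,\ldots,4$. Any two of these variables are marginally dependent, independent given a third, and dependent given both of the others. Thus $D$ is complete, and A2 holds because its two premises are never true together.

In a forest, each minimal cutset of two nonadjacent nodes in one component is a single node. So LIM rejects every link within a component and accepts every link between components. Each run returns a tree. In a tree, two nonadjacent variables are separated by the other two, yet they are dependent given them. Hence the tree is not an I-map. $\square$

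### 5.3 The need to choose the run

The next model stalls the search at a path of four nodes, as does the example of Auvray and Wehenkel [1].

**Proposition 8** *There is a non-PI model satisfying A1 and A2 on which some run of LIM does not return an I-map.*

Proof:

For $x_i\in\{-1,1\}$ and $0<\epsilon<1/8$, let
$$P(x_1,\ldots,x_4)=\frac1{16}\left[\prod_{i=1}^{3}\Big(1+\frac{x_ix_{i+1}}2\Big)+\epsilon\,x_1x_2x_3x_4\right].$$
This is strictly positive, so A1 holds. Summing out any variable removes the last term. All proper marginals are therefore those of the Markov chain obtained at $\epsilon=0$. In that chain, $X_i$ and $X_j$ have correlation $2^{-|i-j|}$, so $D$ is complete.

For $W=N$, the right side of (1) does not depend on $\epsilon$. Each choice of $A$ and $C$ thus satisfies (1) for at most one $\epsilon$. Fix $\epsilon$ outside these finitely many values. Then $N$ is collectively dependent, so no two variables are independent given the other two. It follows that only the complete graph is an I-map. Also, a pair can be independent only given exactly one variable, so A2 holds vacuously.

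Let LIM first add $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_4)$. Every remaining test concerns two variables given one that lies between them, and reports independence. The run halts at the path. $\square$

This model also locates a faulty step in [5]. The last case of the proof there assumes that a complete minimal I-map stays complete when a variable is summed out. Here the minimal I-map is complete, but every marginal over three variables has a path as an I-map.

## 6 Remarks

Pseudo-independence determines, in every domain, whether single link search divides the variables into truly independent components (Theorem 3). It does not determine whether the search succeeds within a component (Proposition 6). Under intersection and weak transitivity, a suitable order of selection removes this second difficulty (Theorem 5). That order depends on the model, and the resulting I-map is in general not sparse.

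Theorem 13 of [5], which says that a connected output rules out a PI model, follows from Theorem 3. Theorem 15 of [5], which says that a connected output is an I-map, is refuted by Proposition 6. Connectedness alone is therefore not a safe halting condition.

## References

[1] V. Auvray and L. Wehenkel. Learning inclusion-optimal chordal graphs. In *Proc. 24th Conf. on Uncertainty in Artificial Intelligence*, 2008. arXiv:1206.3236.

[2] D.M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Proc. 18th Conf. on Uncertainty in Artificial Intelligence*, 2002. arXiv:1301.0561.

[3] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference.* Morgan Kaufmann, 1988.

[4] J.M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Identifying the relevant nodes without learning the model. In *Proc. 22nd Conf. on Uncertainty in Artificial Intelligence*, 2006. arXiv:1206.6847.

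[5] Y. Xiang. Learning belief networks in pseudo-independent domains. Technical Report CS-96-07, University of Regina, 1996.

[6] Y. Xiang. A characterization of single-link search in learning belief networks. In *Proc. Pacific Rim Knowledge Acquisition Workshop*, 1998.

[7] Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. 12th Conf. on Uncertainty in Artificial Intelligence*, pages 564–571, 1996.
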